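# A Short Proof of Boyd's Theorem for the Precedence-Constrained Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Precedence constraints $x_j \le x_i$ on the unit cube define a polytope with integer extreme points, but one further constraint can destroy this property. Boyd showed that the property survives when the further constraint is an integer upper bound on the number of maximal elements chosen, provided no two maximal elements have a common predecessor. This paper proves Boyd's theorem with a single rounding formula, which writes every solution of the linear constraints as an average of integer solutions. Under the same disjointness condition, the theorem is then used to describe the polytopes of $K$-covers and 1-configurations.

## 1 Introduction

In many integer programs an item may be selected only if certain other items are selected as well. Together with a budget constraint, such requirements give the precedence-constrained knapsack problem. Its polytope was studied by Boyd [1988], whose numbering we follow when quoting results. Park and Park [1997] and van de Leensel, van Hoesel, and van de Klundert [1999] developed the lifting of its valid inequalities, and Boland, Bley, Fricke, Froyland, and Sotirov [2012] found facets based on cliques.

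The central structural result of Boyd's paper is its Theorem 2, on which the proofs for both $K$-covers and 1-configurations rest. It states that the linear relaxation is exact when the budget is an integer bound on the number of maximal elements and these elements generate disjoint lower ideals. Boyd's proof forms the dual linear program and uses row operations to turn its matrix into that of a network flow problem. It then applies total unimodularity, and finally returns to the primal through total dual integrality. We know of no other published proof.

The purpose of the present work is to replace this argument by one formula. Given a fractional solution, we write down a family of integer solutions whose average is that solution. The verification needs only the monotonicity of the floor function, a telescoping sum, and the identity $\int_0^1 \lfloor t+u\rfloor\,dt=u$. There is no duality, matrix argument, induction, or analysis of extreme points. Not even the integrality of the precedence constraints alone, or of the cardinality constraint alone, is assumed.

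The formula combines two classical ideas. When there are no precedence relations it is the systematic sampling of Madow [1949]. When there is one maximal element it is rounding at a common threshold, which underlies the triangulation of the order polytope in Stanley [1986]. Proofs of integrality by dependent rounding appear in Bertsimas, Teo, and Vohra [1999]. The argument is also an instance of the geometric method of Zuckerberg [2016], as simplified by Gupte, Kalinowski, Rigterink, and Waterer [2020] and by Bärmann and Schneider [2021]. The last of these papers represents precedence by nested sets and also places sets consecutively around an interval. What is added here is the observation that one random shift can serve as both the sampling start and the threshold, and that this proves Boyd's theorem outright.

Sections 2 and 3 fix notation and state the problem. Section 4 contains the entire proof. The last two sections are supplementary: Section 5 derives Boyd's two classes of facets, and Section 6 shows that the disjointness condition is necessary whenever the bound is positive and less than the number of maximal elements.

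## 2 Background and Notation

Let $(V,\preceq)$ be a finite partially ordered set, whose elements are called vertices. We say that $j$ *covers* $i$ if $i\prec j$ and no vertex lies strictly between them. The *Hasse diagram* is the graph on $V$ whose edges are the covering pairs. For $S\subseteq V$, let $G(S)$ be the set of minimal vertices of $S$ and $H(S)$ the set of maximal vertices.

Write $\ell(S)=\{i\in V: i\preceq j \text{ for some } j\in S\}$ and $\ell(i)=\ell(\{i\})$. A set $S$ is a *lower ideal* if $\ell(S)=S$. The family of lower ideals is $\mathcal L$, and for $S\in\mathcal L$ the family of those contained in $S$ is $\mathcal L_S$. The incidence vector of $S$ is $x^S$, and $x(S)$ abbreviates $\sum_{i\in S}x_i$.

## 3 The Problem

Given weights $a_i\ge 0$ and a capacity $\alpha\ge0$, call a lower ideal $S$ *feasible* if $a(S)\le\alpha$. The precedence-constrained knapsack problem is to maximize a linear function over the feasible ideals. Its linear relaxation has the constraints

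$$x_j\le x_i \qquad j \text{ covers } i, \tag{1}$$

$$x_i\ge 0 \qquad i\in H(V), \tag{2}$$

$$x_i\le 1 \qquad i\in G(V), \tag{3}$$

$$\sum_{i\in V}a_ix_i\le\alpha. \tag{4}$$

By transitivity, (1)–(3) say exactly that $0\le x_j\le x_i\le 1$ whenever $i\preceq j$. The integer solutions of (1)–(4) are therefore the incidence vectors of the feasible ideals. Let $P$ be their convex hull.

The following condition on a set $S\in\mathcal L$ is Boyd's Property 2.

**Property 1** *The ideals $\ell(i)$, $i\in H(S)$, are pairwise disjoint.*

Every vertex of $S$ lies at or below a maximal one. Under Property 1 these ideals thus partition $S$, and comparable vertices belong to the same part.

## 4 A Complete Description

Boyd states the following theorem for $1\le K\le |H(V)|-1$. The proof does not need that restriction.

**Theorem 1** *Let $V$ satisfy Property 1, let $K$ be a nonnegative integer, and let (4) be the constraint*

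$$x(H(V))\le K. \tag{5}$$

*Then $P$ is the set of solutions of (1), (2), (3), and (5).*

**Proof:** Every point of $P$ satisfies these constraints. Conversely, let $x$ satisfy them. List the maximal vertices as $v(1),\dots,v(m)$, and put $s_0=0$ and $s_r=x_{v(1)}+\dots+x_{v(r)}$. The sets $\ell(v(r))$ partition $V$, so for each $t\in[0,1)$ we may define an integer vector $z(t)$ by

$$z_i(t)=\lfloor t+s_{r-1}+x_i\rfloor-\lfloor t+s_{r-1}\rfloor, \qquad i\in\ell(v(r)). \tag{6}$$

For fixed $t$ and $r$, the right side is a nondecreasing function of $x_i$ that equals 0 at 0 and 1 at 1. Since comparable vertices have the same $r$, the vector $z(t)$ inherits (1)–(3) from $x$. It also satisfies (5), because its sum over the maximal vertices telescopes:

$$\sum_{r=1}^m z_{v(r)}(t)=\sum_{r=1}^m\bigl(\lfloor t+s_r\rfloor-\lfloor t+s_{r-1}\rfloor\bigr)=\lfloor t+s_m\rfloor\le\lfloor t+K\rfloor=K.$$

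Thus each $z(t)$ is the incidence vector of a feasible ideal.

For real $u$, the function $\lfloor t+u\rfloor$ equals $\lfloor u\rfloor+1$ on a subinterval of $[0,1)$ of length $u-\lfloor u\rfloor$, and equals $\lfloor u\rfloor$ on the rest. Its integral is therefore $u$, and (6) gives

$$\int_0^1 z_i(t)\,dt=(s_{r-1}+x_i)-s_{r-1}=x_i.$$

Hence $x$ is a convex combination of the finitely many vectors $z(t)$, and $x\in P$. □

The partial sums $s_r$ are the primal counterpart of Boyd's row operations. Boyd's route also yields total dual integrality as an intermediate step, which is not part of the theorem and is not reproved here. Formula (6) yields instead an explicit convex combination, as Figure 1 illustrates.

$$V=\{1,2,3,4,5\},\qquad 4\prec1,\quad 5\prec2,\qquad K=2,\qquad x=\left(\tfrac12,\tfrac12,\tfrac34,\tfrac34,\tfrac34\right)$$

| $t$ | $[0,\frac14)$ | $[\frac14,\frac12)$ | $[\frac12,\frac34)$ | $[\frac34,1)$ |
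|---|---|---|---|---|
| Ideal given by $z(t)$ | $\{2,5\}$ | $\{2,3,4,5\}$ | $\{1,3,4\}$ | $\{1,3,4,5\}$ |

*Figure 1. A fractional point as the average of four feasible ideals, with $v(r)=r$.*

## 5 Two Classes of Facets

We return to a general constraint (4) and assume, as Boyd does, that $a(\ell(i))\le\alpha$ for all $i\in V$. For $S\in\mathcal L$, let $P_S\subseteq\mathbb R^S$ be the convex hull of the incidence vectors of the feasible ideals contained in $S$. This polytope is full-dimensional. Indeed, it contains 0 and the vectors $x^{\ell(i)}$, $i\in S$, which form a triangular matrix with unit diagonal in any ordering that extends $\preceq$.

We use one standard fact (Nemhauser and Wolsey [1988], Chapter I.4). If a finite system of inequalities describes a full-dimensional polytope and some point violates exactly one of them, then that inequality defines a facet.

A *$K$-cover* is a set $C\in\mathcal L$ with $a(C)>\alpha$ such that $T\in\mathcal L_C$ is feasible exactly when $|T\cap H(C)|\le K-1$. The following is Boyd's Theorem 3, deduced by the same irredundancy argument.

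**Corollary 1** *If $C$ is a $K$-cover satisfying Property 1, then*

$$x(H(C))\le K-1 \tag{7}$$

*defines a facet of $P_C$.*

**Proof:** By Theorem 1, $P_C$ is described by (7) and the constraints (1)–(3) for $C$. The point $x^C$ violates only (7). □

Next let $D\in\mathcal L$, $k\in H(D)$, and $N=H(D)-\{k\}$. The set $D$ is a *1-configuration* with integer parameter $J$ if $a(D-\{k\})\le\alpha<a(D)$ and, for $T\in\mathcal L_{\ell(N)}$, the ideal $\ell(k)\cup T$ is feasible exactly when $|T\cap N|\le J-1$. It follows that $1\le J\le|N|$. It also follows that a member of $\mathcal L_D$ is feasible exactly when it omits $k$ or contains at most $J$ vertices of $H(D)$.

Boyd's Theorem 4 asserts that the inequalities (8) below define facets. We recover this, with a necessary exception when $J=1$, and show that they complete the description of $P_D$. Without precedence relations the description is due to Padberg [1980]. The proof treats $P_D$ as the convex hull of two polytopes, a viewpoint applied to knapsack configurations by Balas, Bockmayr, Pisaruk, and Wolsey [2004].

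**Theorem 2** *Let $D$ be a 1-configuration satisfying Property 1. Then $P_D$ is described by the constraints (1)–(3) for $D$ together with*

$$(|R|-J+1)\,x_k+x(R)\le|R|, \qquad R\subseteq N,\ |R|\ge J. \tag{8}$$

*The inequality for $R$ defines a facet if and only if $J\ge2$ or $|R|=1$.*

**Proof:** Rewrite (8) as

$$\sum_{i\in R}(x_i+x_k-1)\le(J-1)\,x_k. \tag{9}$$

This reads $x(R)\le|R|$ when $x_k=0$ and $x(R)\le J-1$ when $x_k=1$, so it holds for every feasible ideal.

Conversely, let $x$ satisfy (1)–(3) and (9), and put $\lambda=x_k$. Write $x=u+w$, where

$$
(u_i,w_i)=
\begin{cases}
(\lambda,\ x_i-\lambda) & i\in\ell(k),\\
(\max\{0,\,x_i+\lambda-1\},\ \min\{x_i,\,1-\lambda\}) & i\in\ell(N).
\end{cases}
$$

By Property 1, both $u$ and $w$ satisfy (1). Also $0\le u_i\le\lambda$, $0\le w_i\le1-\lambda$, and $w_k=0$. Let $R=\{i\in N:u_i>0\}$. Then $u(N)\le(J-1)\lambda$, by (9) if $|R|\ge J$ and by the bounds $u_i\le\lambda$ otherwise. Hence $u(H(D))\le J\lambda$.

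If $\lambda>0$, Theorem 1 with $K=J$ gives $u/\lambda\in P_D$. If $\lambda<1$, Theorem 1 with $K=|H(D)|$ writes $w/(1-\lambda)$ as a convex combination of incidence vectors of lower ideals. Those with positive coefficient omit $k$, so $w/(1-\lambda)\in P_D$. Since $u=0$ when $\lambda=0$ and $w=0$ when $\lambda=1$, convexity gives $x\in P_D$ in every case.

Now fix any $R$ occurring in (8), and suppose $J\ge2$ or $|R|=1$. Put $\delta=(J-1)/(2|R|)$, so that $0\le\delta<\frac12$. Let $x$ equal $\frac12$ on $\ell(k)$, $\frac12+\delta$ on $\ell(R)$, and 0 elsewhere. This point satisfies (1)–(3). The term $x_i+x_k-1$ equals $\delta$ for $i\in R$ and $-\frac12$ for $i\in N-R$, so (9) is tight for $R$.

For every other set $R'$ occurring in (8), inequality (9) is strict. Either $R'$ contains a vertex outside $R$, or it is a nonempty proper subset of $R$, and in the latter case $|R|\ge2$, so $J\ge2$ and $\delta>0$. Increasing $\delta$ slightly therefore gives a point that violates only the inequality for $R$, which must define a facet.

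Finally, if $J=1$ and $|R|\ge2$, then (8) is the sum of the valid inequalities $x_k+x_i\le1$, $i\in R$. Its face lies in two distinct hyperplanes and is not a facet. □

## 6 Overlapping Ideals

For the values of $K$ considered by Boyd, the hypothesis of Theorem 1 cannot be weakened.

**Proposition 1** *Let (4) be the constraint (5), with $K$ an integer and $1\le K\le|H(V)|-1$. If $V$ does not satisfy Property 1, then some solution of (1), (2), (3), and (5) lies outside $P$.*

**Proof:** Some connected component $W$ of the Hasse diagram contains $p\ge2$ maximal vertices. Put $q=\min\{K,p-1\}$. Then $0<q<p$ and $0\le K-q\le|H(V)|-p$, so there is a set $Q\subseteq H(V)-W$ with $|Q|=K-q$. The point

$$x=\frac qp\,x^W+x^{\ell(Q)}$$

satisfies (1)–(3), and satisfies (5) with equality.

Suppose $x\in P$, and let $x^S$ occur with positive coefficient in a representation of $x$ by feasible ideals. Every valid inequality that is tight at $x$ is tight at $x^S$. The bounds 0 and 1 give $S-W=\ell(Q)$, and (5) then shows that $S$ contains exactly $q$ maximal vertices of $W$. But the constraints (1) within $W$ force $x^S$ to be constant on $W$. Thus $q=0$ or $q=p$, a contradiction. □

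## References

Balas, E., A. Bockmayr, N. Pisaruk, and L. Wolsey [2004]. On unions and dominants of polytopes. *Mathematical Programming* 99, 223–239.

Bärmann, A., and O. Schneider [2021]. Set characterizations and convex extensions for geometric convex-hull proofs. arXiv:2101.09267.

Bertsimas, D., C. Teo, and R. Vohra [1999]. On dependent randomized rounding algorithms. *Operations Research Letters* 24, 105–114.

Boland, N., A. Bley, C. Fricke, G. Froyland, and R. Sotirov [2012]. Clique-based facets for the precedence constrained knapsack problem. *Mathematical Programming* 133, 481–511.

Boyd, E. A. [1988]. Polyhedral results for the precedence-constrained knapsack problem. Technical report, revised December 15, 1988. Journal version: *Discrete Applied Mathematics* 41 (1993), 185–201.

Gupte, A., T. Kalinowski, F. Rigterink, and H. Waterer [2020]. Extended formulations for convex hulls of some bilinear functions. *Discrete Optimization* 36, 100569.

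van de Leensel, R. L. M. J., C. P. M. van Hoesel, and J. J. van de Klundert [1999]. Lifting valid inequalities for the precedence constrained knapsack problem. *Mathematical Programming* 86, 161–185.

Madow, W. G. [1949]. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20, 333–354.

Nemhauser, G. L., and L. A. Wolsey [1988]. *Integer and Combinatorial Optimization.* Wiley, New York.

Padberg, M. W. [1980]. $(1,k)$-configurations and facets for packing problems. *Mathematical Programming* 18, 94–99.

Park, K., and S. Park [1997]. Lifting cover inequalities for the precedence-constrained knapsack problem. *Discrete Applied Mathematics* 72, 219–241.

Stanley, R. P. [1986]. Two poset polytopes. *Discrete and Computational Geometry* 1, 9–23.

Zuckerberg, M. [2016]. Geometric proofs for convex hull defining formulations. *Operations Research Letters* 44, 625–629.
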